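# The Role of Supports in Four Constraint Propagation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt [2000] proved that the `AC-3`, `PC-2`, `DAC` and `DPC` algorithms are instances of one generic iteration algorithm, and deduced their correctness. Termination is proved for `AC-3` on finite domains and for `PC-2` on finite constraints, and the two path algorithms assume exactly one constraint on each pair of variables. His proof rests on four commutativity and semi-commutativity lemmas, each verified separately. We give a shorter proof under the same assumptions. All four algorithms apply projections of constraints, so a single lemma on supports, proved without case distinctions, justifies all four schedules. The commutativity results are not needed, and follow as corollaries.

## 1. Introduction

### 1.1 Motivation

A constraint satisfaction problem (CSP) asks for values of finitely many variables that satisfy given relations. Constraint propagation simplifies a CSP by deleting values, or tuples of values, that fail a local test. The classic examples are the algorithms `AC-3` and `PC-2` of Mackworth [1977a], for arc and path consistency, and their directional counterparts `DAC` and `DPC` of Dechter and Pearl [1988]. Each of them omits many repeated tests, and a correctness proof has to explain why this is safe.

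The main result of Apt [2000] is that all four are instances of one generic iteration algorithm, `GI`. Each terminates with the largest reduction of its input that has the relevant consistency property, and this reduction has the same solutions as the input. The assumptions are these:

- `AC-3` needs finite domains, and a small adjustment if a pair of variables carries several constraints.
- `PC-2` needs exactly one constraint on each pair of variables, and these constraints must be finite.
- `DAC` and `DPC` are stated for exactly one constraint on each pair, and need no finiteness.

Apt's proof shows that various pairs of functions commute or semi-commute. Later accounts [Apt 2003; 2006] also use commutativity, and Gennari [2002] extends the framework to further algorithms.

We prove the same result, including its hyper-arc version and the versions with more liberal schedules. We never compare two compositions of functions. We only ask when a deletion can leave a remaining value without a support. The answer takes a few lines and is needed only once, because path consistency is hyper-arc consistency of another CSP.

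The ingredients have a history. The algorithm `GI` and the invariant in its correctness proof are Apt's, and build on Benhamou [1996], Telerman and Ushakov [1996], Apt [1999] and Monfroy and Réty [1999]. Tracking which functions remain at a fixpoint is standard in propagation engines [Schulte and Stuckey 2006]. Reasoning about supports is the traditional justification of `AC-3`, and the condition in our Support Lemma is the queueing rule of its non-binary version [Mackworth 1977b; Bessiere 2006]. That a directional pass does not spoil its earlier work is the idea of Dechter and Pearl [1988]. Finally, Apt [1999, Example 5] noted that the path consistency functions are projections of joins, and Brand [2004] treated relations as variables in order to replace path consistency by hyper-arc consistency in spatial reasoning.

Our contribution is to combine these ideas into one argument for all four algorithms. We know of no earlier proof of Apt's result along these lines.

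### 1.2 Example

Let $x,y,z$ range over $\{1,2,3\}$, with the constraints $x<y$ and $y<z$. Delete the value $1$ of $z$, which occurs in no tuple of $y<z$. Each remaining value of $z$ now occurs in such a tuple, called its support. Which later deletions can spoil this?

Deleting a value of $x$ cannot, since $x$ does not occur in $y<z$. Deleting a value of $z$ cannot, since the other values of $z$ keep their supports. Deleting the value $3$ of $y$ on account of $y<z$ cannot either, since that value occurs in no support. But deleting the value $1$ of $y$ on account of $x<y$ takes away the only support of $z=2$.

So the harmful deletion concerns *another variable* of the constraint and is made on account of *another constraint*. We shall see that this is always so.

### 1.3 Plan of the Paper

Section 2 treats the generic algorithm, and Section 3 proves the Support Lemma. Sections 4, 5 and 6 read off the results for arc, path and directional consistency. Section 7 compares the proof with the original one. The Appendix, on which nothing else depends, recovers the commutativity results.

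## 2. The Generic Iteration Algorithm

Fix a partial ordering $(D,\sqsubseteq)$ with a least element $\bot$, and a finite set $F$ of functions on $D$. The members of $F$ carry names, and two names may denote the same function.

**Definition 2.1.** A function $f$ is *inflationary* if always $d\sqsubseteq f(d)$, *monotonic* if it preserves $\sqsubseteq$, and *idempotent* if $f\circ f=f$. A function with all three properties is a *closure*. We say that $g$ *disturbs* $f$ if $g$ maps some fixpoint of $f$ to an element that is not a fixpoint of $f$. □

Note that no function disturbs itself. Apt's algorithm is the following.

**Generic Iteration Algorithm (`GI`)**

```
d := ⊥;  G := F;
while G ≠ ∅ do
    choose g ∈ G;
    G := G − {g};
    G := G ∪ update(G, g, d);
    d := g(d)
od
```

For all $G,g,d$, the set $update(G,g,d)\subseteq F$ must meet three conditions.

- **A.** It contains every $f\in F-G$ with $f(d)=d$ and $f(g(d))\neq g(d)$.
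- **B.** It is empty if $g(d)=d$.
- **C.** It contains $g$ if $g(g(d))\neq g(d)$.

An *instance* of `GI` is given by a choice of $D$, $F$ and $update$, and possibly a rule for choosing $g$.

**Theorem 2.2 (`GI`).**

(i) *If an execution of `GI` terminates, the final $d$ is a common fixpoint of $F$.*

(ii) *If moreover all members of $F$ are monotonic, it is the least common fixpoint.*

(iii) *If $D$ is finite and all members of $F$ are inflationary, every execution terminates.*

*Proof.* (i) We show that between rounds $f(d)=d$ for every $f\in F-G$. Initially there is no such $f$. Suppose that $f$ is outside $G$ after a round that chose $g$, so that $update$ did not return $f$. If $f=g$, then $f$ fixes the new value of $d$ by **C**. Otherwise $f$ was outside $G$ before the round, so it fixed the old value, and it fixes the new one by **A**. At the end $G=\emptyset$.

(ii) Let $e$ be a common fixpoint. Then $d\sqsubseteq e$ holds initially, and it is preserved because it implies $g(d)\sqsubseteq g(e)=e$.

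(iii) The value of $d$ can only increase, so it changes finitely often. After that, by **B**, every round makes $G$ smaller. □

We use `GI` in two ways.

**Lemma 2.3 (Scheduling).** *Let all members of $F$ be idempotent.*

(i) *For each $g\in F$, let $W(g)\subseteq F$ contain all members of $F$ that $g$ disturbs. Let $update(G,g,d)$ be $W(g)$ if $g(d)\ne d$, and $\emptyset$ otherwise. This defines an instance of `GI`, which we denote by `GI`$(W)$.*

(ii) *Let $g_1,\dots,g_k$ list $F$ so that no function disturbs an earlier one. Then applying $g_1,\dots,g_k$ in turn, starting from $\bot$, is an instance of `GI`.*

*Proof.* (i) If $f$ is as in **A**, then $g(d)\neq d$ and $g$ disturbs $f$, so $f$ is returned. Condition **B** holds by definition, and **C** is vacuous.

(ii) Apply (i) with $W(g_i):=\{g_{i+1},\dots,g_k\}$, always choosing the member of $G$ with the lowest index. After $i$ rounds $G=\{g_{i+1},\dots,g_k\}$. □

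## 3. From Partial Orderings to Supports

A *CSP* $\mathcal P$ has finitely many variables $x$, each with a domain $D_x$, and finitely many constraints. A *constraint* $C$ has a set of variables $var(C)$, and consists of *tuples* $t$ that assign a value $t[x]\in D_x$ to each $x\in var(C)$. A *solution* assigns to every variable a value from its domain, so that its restriction to each $var(C)$ belongs to $C$. Two CSPs are *equivalent* if they have the same solutions.

A *state* $X$ is a family of subsets $X_x\subseteq D_x$. We order the states by componentwise $\supseteq$. So $\bot$ is the family of the original domains, and the least common fixpoint of Section 2 is the one with the *largest* sets.

An assignment $t$ *lies in* $X$ if $t[x]\in X_x$ for each of its variables $x$. Let $C|X$ be the set of tuples of $C$ that lie in $X$. Let $\mathcal P|X$ be the CSP with the domains $X_x$ and the constraints $C|X$. Its solutions are the solutions of $\mathcal P$ that lie in $X$.

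**Definition 3.1.**

- An *arc* is a pair $(C,x)$ with $x\in var(C)$.
- For this arc, a *support* of $a\in X_x$ in the state $X$ is a tuple $t\in C|X$ with $t[x]=a$.
- The *projection* $\pi_{C,x}$ deletes from $X_x$ all values without a support, and leaves the other components unchanged. We identify an arc with its projection.
- The arc $(C,x)$ *wakes* the arc $(E,z)$ if $E\neq C$ and $x\in var(E)-\{z\}$. □

Thus $X$ is a fixpoint of $(C,x)$ iff every value in $X_x$ has a support. The deleted values are used by no tuple of $C|X$, so

$$
C\,|\,\pi_{C,x}(X)=C|X. \tag{1}
$$

Every projection is a closure. It is inflationary because it only deletes, monotonic because $C|X$ grows with $X$, and idempotent by (1).

The next lemma is the heart of the proof.

**Lemma 3.2 (Support).** *If $(C,x)$ disturbs $(E,z)$, then $(C,x)$ wakes $(E,z)$.*

*Proof.* Suppose that $X$ is a fixpoint of $(E,z)$ and $Y:=\pi_{C,x}(X)$ is not. Then some $a\in Y_z\subseteq X_z$ has a support $t\in E|X$ with $t\notin E|Y$. By (1), $E\neq C$. Since $X$ and $Y$ differ only at $x$, we have $x\in var(E)$ and $t[x]\notin Y_x$. Since $t[z]=a\in Y_z$, we have $x\neq z$. □

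**Theorem 3.3 (Projection).** *Let $F$ be any set of arcs of a CSP $\mathcal P$. Consider either of the following algorithms.*

(a) *`GI`$(W)$, where each $W(g)\subseteq F$ contains all arcs of $F$ that $g$ wakes. Here the domains are assumed finite.*

(b) *A single pass through $F$, starting from $\bot$, in an order in which no arc wakes an earlier one. Here the domains are arbitrary.*

*The algorithm is an instance of `GI`, always terminates, and computes the largest common fixpoint $X$ of $F$. Every solution of $\mathcal P$ lies in $X$.*

*Proof.* By the Support Lemma 3.2 the Scheduling Lemma 2.3 applies. In case (a) there are finitely many states, and in case (b) termination is evident. So the `GI` Theorem 2.2 gives the first claim. If $s$ is a solution, the state with the components $\{s[x]\}$ is a fixpoint of every arc, and hence is contained in $X$. □

It remains to recognize the four algorithms as cases of this theorem. We say that an algorithm *achieves* a consistency property for $\mathcal P$ if every execution terminates with a CSP that is

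- equivalent to $\mathcal P$, and
- the largest reduction of $\mathcal P$ with that property.

For the arc consistency notions, the *reductions* are the CSPs $\mathcal P|X$. For the path consistency notions, they are the CSPs obtained by replacing the constraints by subsets.

## 4. Arc Consistency: the `AC-3` Algorithm

**Definition 4.1.** A CSP is *hyper-arc consistent* if for every arc $(C,x)$ each value in the domain of $x$ equals $t[x]$ for some $t\in C$. It is *arc consistent* if this holds for the arcs of its binary constraints. □

So $\mathcal P|X$ has one of these properties iff $X$ is a common fixpoint of the corresponding arcs.

**`AC-3` Algorithm**

```
X := ⊥;  F := the set of arcs of the binary constraints;  G := F;
while G ≠ ∅ do
    remove some (C,x) from G;  let var(C) = {x,y};
    apply (C,x) to X;
    if X changed then
        G := G ∪ { (E,z) ∈ F | var(E) = {x,z}, z ≠ y }
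    fi
od
```

This form assumes at most one constraint on each pair of variables. Otherwise, following Apt, we drop the condition $z\neq y$. Apt removes the chosen element at the end of the round. Here and in `PC-2` this makes no difference, since the added set never contains that element.

For constraints of any arity, Apt's `HYPER-ARC` algorithm is `GI`$(W)$ on the set of all arcs, where $W(C,x)$ consists of all other arcs whose constraint involves $x$. In his improved version it consists of exactly the arcs that $(C,x)$ wakes.

**Theorem 4.2 (`AC-3` Algorithm).** *Let $\mathcal P$ have finite domains. Then `AC-3` is an instance of `GI` and achieves arc consistency. Both versions of `HYPER-ARC` are instances of `GI` and achieve hyper-arc consistency.*

*Proof.* By the Projection Theorem 3.3(a) it suffices that all woken arcs are added to $G$. For `HYPER-ARC` this holds by definition. In `AC-3`, if $(C,x)$ wakes $(E,z)\in F$, then $var(E)=\{x,z\}$ and $E\neq C$. When $C$ is the only constraint on $\{x,y\}$, this forces $z\neq y$. □

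## 5. Path Consistency: the `PC-2` Algorithm

Write $xy$ for the unordered pair of distinct variables $x$ and $y$. A CSP is *standardized* if it has exactly one constraint $C_{xy}$ on each pair. Constraints of other arities, if present, are left untouched. The following notion goes back to Montanari [1974].

**Definition 5.1.** Let $x,y,z$ be distinct variables of a standardized CSP. A tuple of $C_{xy}$ *extends to $z$* if it is the restriction of an assignment to $x,y,z$ that also satisfies $C_{xz}$ and $C_{yz}$. The CSP is *path consistent* if, for all distinct $x,y,z$, every tuple of $C_{xy}$ extends to $z$. □

Let $f^z_{xy}$ be the operation that deletes from the current constraint on $xy$ all tuples that do not extend to $z$. In terms of composition of relations it is the familiar assignment $C_{x,y}:=C_{x,y}\cap (C_{x,z}\cdot C_{z,y})$. The path consistent reductions of $\mathcal P$ are the common fixpoints of these operations.

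Define the *triangle CSP* $\mathcal P^\triangle$ as follows.

- Its variables are the pairs $xy$, and the domain of $xy$ is $C_{xy}$.
- For each three-element set $\{x,y,z\}$ it has one constraint $T_{xyz}$ on $xy,xz,yz$. This consists of the triples in $C_{xy}\times C_{xz}\times C_{yz}$ whose members are restrictions of one assignment to $x,y,z$.

A state $X$ of $\mathcal P^\triangle$ determines the reduction $\mathcal P_X$ of $\mathcal P$ with the binary constraints $X_{xy}$.

**Note 5.2 (Triangle).**

(i) *The operation $f^z_{xy}$ is the projection of the arc $(T_{xyz},xy)$.*

(ii) *It wakes exactly the arcs $f^y_{xu}$ and $f^x_{yu}$ with $u\notin\{x,y,z\}$.*

(iii) *If every solution of $\mathcal P^\triangle$ lies in $X$, then $\mathcal P_X$ is equivalent to $\mathcal P$.*

*Proof.* (i) A support of a member of $X_{xy}$ is the same thing as an extension of it to $z$ in $\mathcal P_X$.

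(ii) The other constraints involving $xy$ are the $T_{xyu}$ with $u\notin\{x,y,z\}$. Their other variables are $xu$ and $yu$.

(iii) The restrictions of a solution $s$ of $\mathcal P$ to all pairs form a solution of $\mathcal P^\triangle$. This lies in $X$, so $s$ solves $\mathcal P_X$. The converse holds since $X_{xy}\subseteq C_{xy}$. □

In the listings we write `f(xy,z)` for $f^z_{xy}$, and $\bot$ is now the family of the original binary constraints.

**`PC-2` Algorithm**

```
X := ⊥;  G := { f(xy,z) | x, y, z distinct };
while G ≠ ∅ do
    remove some f(xy,z) from G;
    apply f(xy,z) to X;
    if X changed then
        G := G ∪ { f(xu,y), f(yu,x) | u ∉ {x,y} }
    fi
od
```

Apt encodes $f^z_{xy}$, with $x$ before $y$, as the triple $(x,z,y)$. The added set is then his $V_{x,y}$.

**Theorem 5.3 (`PC-2` Algorithm).** *Let $\mathcal P$ be standardized, with finite binary constraints. Then `PC-2` is an instance of `GI` and achieves path consistency.*

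*Proof.* The domains of $\mathcal P^\triangle$ are finite. By parts (i) and (ii) of the Triangle Note 5.2, `PC-2` applies arcs of $\mathcal P^\triangle$ and adds all woken arcs to $G$. So the Projection Theorem 3.3(a) applies to $\mathcal P^\triangle$, and part (iii) gives equivalence. □

The same proof covers Apt's `PATH` algorithm, which adds more operations to $G$. It also shows that the two operations with $u=z$ need not be added.

## 6. Directional Consistency: the `DAC` and `DPC` Algorithms

Fix a linear ordering $x_1\prec\dots\prec x_n$ of the variables.

**Definition 6.1.** A CSP is *directionally arc consistent* if, for every binary constraint $C$ on variables $x\prec z$, each value in the domain of $x$ equals $t[x]$ for some $t\in C$. A standardized CSP is *directionally path consistent* if every tuple of $C_{xy}$ extends to $z$ whenever $x,y\prec z$. □

The reductions with these properties are the common fixpoints of, respectively,

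$$
F_{\rm arc}:=\{(C,x)\mid var(C)=\{x,z\},\ x\prec z\}
\qquad\text{and}\qquad
F_{\rm path}:=\{f^z_{xy}\mid x,y\prec z\}.
$$

In both cases we call $z$ the *top* of the arc.

The algorithm `DARC` applies each member of $F_{\rm arc}$ once, in any order in which the tops never increase. The algorithm `DPATH` does the same with $F_{\rm path}$. These are Apt's algorithms of the same names, with his orderings read as orders of application. For standardized CSPs they include the following two.

**`DAC` Algorithm**

```
X := ⊥;
for j := n downto 2 do
    for i := 1 to j−1 do
        apply (C, x_i) to X, where C is the constraint on x_i x_j
```

**`DPC` Algorithm**

```
X := ⊥;
for m := n downto 3 do
    for j := 2 to m−1 do
        for i := 1 to j−1 do
            apply f(x_i x_j, x_m) to X
```

**Theorem 6.2 (Directional Algorithms).** *For every CSP, `DARC` is an instance of `GI` and achieves directional arc consistency. For every standardized CSP, `DPATH` is an instance of `GI` and achieves directional path consistency. In particular this holds for `DAC` and `DPC` on standardized CSPs. The domains and constraints may be infinite.*

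*Proof.* Within either set, an arc wakes only arcs with a smaller top. Indeed, if $(C,x)$ with top $z$ wakes $(E,x')$ with top $z'$, then $x\in var(E)-\{x'\}=\{z'\}$, so $z'=x\prec z$. By the Triangle Note 5.2(ii), a member of $F_{\rm path}$ woken by $f^z_{xy}$ has top $x$ or $y$, and $x,y\prec z$.

So no arc wakes an earlier one. Apply the Projection Theorem 3.3(b) to $\mathcal P$ and to $\mathcal P^\triangle$, respectively. In the second case the Triangle Note 5.2(iii) gives equivalence. □

## 7. Conclusions

Theorems 4.2, 5.3 and 6.2 together are the main result of Apt [2000]. The table shows what each proof has to check for each algorithm. The lemma numbers in the middle column are those of the arXiv version of that paper.

| Algorithm | Check in Apt [2000] | Check here, given the Support Lemma |
|---|---|---|
| `AC-3` | Commutativity Lemma 6.2 (two parts) | woken arcs of $\mathcal P$ are added |
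| `PC-2` | Commutativity Lemma 8.1 (nine cases) | woken arcs of $\mathcal P^\triangle$ are added |
| `DAC` | Semi-commutativity Lemma 10.3 (five cases) | woken arcs of $\mathcal P$ have smaller tops |
| `DPC` | Semi-commutativity Lemma 11.4 (four cases) | woken arcs of $\mathcal P^\triangle$ have smaller tops |

The surrounding theory also becomes smaller. One kind of ordering and one kind of function serve both arc and path consistency. Schemes, their canonic extensions and the intermediate algorithms on compound domains are not needed. The single-pass algorithms need no correctness theorem of their own, since they are executions of `GI`. Equivalence follows from maximality, since a solution is itself a common fixpoint.

## Appendix

We derive the commutativity results of Apt [2000]. Recall that $f$ *semi-commutes* with $g$ if $f(g(d))\sqsubseteq g(f(d))$ for all $d$. The following fact is folklore. Compositions of closures were studied already by Ore [1943].

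**Lemma A.1 (Semi-commutativity).** *A closure $f$ semi-commutes with a closure $g$ iff $g$ does not disturb $f$.*

*Proof.* If $f$ semi-commutes with $g$ and $f(d)=d$, then

$$f(g(d))\sqsubseteq g(f(d))=g(d)\sqsubseteq f(g(d)),$$

so $f$ fixes $g(d)$. Conversely, suppose that $g$ does not disturb $f$. For any $d$, the function $f$ fixes $f(d)$ and hence $g(f(d))$. So $d\sqsubseteq f(d)$ gives $f(g(d))\sqsubseteq f(g(f(d)))=g(f(d))$. □

Apt's statements now follow.

- *Commutativity Lemmas 6.2 and 8.1.* Of two arcs with the same constraint, or with the same variable, neither wakes the other. By the Support Lemma and Lemma A.1 each semi-commutes with the other, so they commute. Apply this to $\mathcal P$ and to $\mathcal P^\triangle$.

- *Semi-commutativity Lemmas 10.3 and 11.4.* Let $f,g$ both belong to $F_{\rm arc}$ or both to $F_{\rm path}$, with the top of $g$ not above that of $f$. By the proof of Theorem 6.2, $g$ does not wake $f$. So $f$ semi-commutes with $g$.

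- *Simple Iteration Lemma 9.2.* Suppose that in a finite list of closures each semi-commutes with all later ones. Then none disturbs an earlier one. By Lemma 2.3(ii) and Theorem 2.2, one pass from $\bot$ yields their least common fixpoint.

- *Update Theorem 2.7.* If arbitrary functions $f$ and $g$ commute, then $f(d)=d$ implies $f(g(d))=g(d)$, so **A** never requires $f$. Hence $f$ may be omitted from $update(G,g,d)$ when $f\neq g$. When $f=g$ it may be omitted if $g$ is idempotent, since **C** is then vacuous.
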